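# THE MAXIMAL INFORMATION DIVERGENCE FROM A HIERARCHICAL MODEL, UP TO A FIXED POWER

Claude

*Autonomous unpublished manuscript*

For a hierarchical log-linear model on a finite product space $Z$, let $\varepsilon$ be the least fraction of $\ln|Z|$ left out by one of its interactions. Matúš bounded the information divergence from the model by $\varepsilon\ln|Z|$. It is proved here that the maximal divergence is at least $c\,\varepsilon^{C}\ln|Z|$, for all models and all alphabets. The constants are absolute, and $C$ cannot be smaller than 2. In particular, for $n$ binary units and any fixed $\delta<1$, the interactions of order up to $\delta n$ leave a divergence linear in $n$. From the order $n/2$ on, linear codes and orthogonal arrays give only $O(\ln n)$. The proof constructs many almost disjointly supported probability measures with exactly the same marginals.

*Keywords:* information divergence, exponential family, hierarchical model, maximum entropy, bounded indistinguishability, Plotkin bound, polynomial approximation

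*AMS Subject Classification:* 94A17, 62B10, 41A10, 94A62

## 1. INTRODUCTION

Let $V$ be a nonempty finite set of units and $Z=\prod_{v\in V}Z_v$ a product of finite sets, each with at least two elements. A nonempty family $\mathcal A$ of subsets of $V$, called interactions, determines the *hierarchical model* $\mathcal E_{\mathcal A}$. This is the exponential family of probability measures (pm's) of the form

$$Q(z)=\exp\textstyle\sum_{I\in\mathcal A}\vartheta_I(z_I),\qquad z\in Z,$$

where $z_I$ is the restriction of $z$ to $I$ and $\vartheta_I$ is a real function. With $D(P\|Q)=\sum_zP(z)\ln\frac{P(z)}{Q(z)}$, put

$$D(P\|\mathcal E)=\inf_{Q\in\mathcal E}D(P\|Q),\qquad D^*(\mathcal E)=\max_P D(P\|\mathcal E).$$

The maximization was proposed by Ay [3], and its first order conditions were completed by Matúš [11]. Hierarchical models are its principal instance. For them, $D(P\|\mathcal E_{\mathcal A})$ measures the dependence in $P$ that the interactions from $\mathcal A$ do not explain [2]. Thus $D^*(\mathcal E_{\mathcal A})$ is the worst-case error of maximum entropy reconstruction from marginals. Let

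$$\varepsilon_{\mathcal A}=\frac1{\ln|Z|}\,\min_{I\in\mathcal A}\sum_{v\notin I}\ln|Z_v|\,.$$

The main result is the left inequality in

$$c\,\varepsilon_{\mathcal A}^{\,C}\;\leqslant\;\frac{D^*(\mathcal E_{\mathcal A})}{\ln|Z|}\;\leqslant\;\varepsilon_{\mathcal A}\,,\tag{1}$$

where $c$ and $C$ are positive absolute constants, not computed here. The right inequality is from [12]. Hence the largest interaction alone determines the normalized maximum up to a fixed power.

The decisive case is the model $\mathcal E_{n,k}$ of all interactions of order at most $k$ among $n$ binary units. When $k/n$ stays below a constant smaller than $1/2$, a dimension count shows that $D^*(\mathcal E_{n,k})$ is linear in $n$. Two facts suggest that this should end at $k=n/2$. For $k=\lfloor0.99n\rfloor$, say, the model has all but an exponentially small fraction of the dimension of the simplex. Moreover, every pm with uniform marginals of order $k$ is within a bounded divergence from it. Nevertheless, the maximum is linear in $n$ by (1). No lower bound that grows with $n$ seems to have been known in this range. Earlier results are compared with (1) in the remarks of Section 5.

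Section 2 fixes notation and collects known facts. The construction behind (1) is stated as Theorem 3.1 in Section 3. In Section 4 it is turned into pm's with common marginals, and (1) follows in Theorem 4.2. Consequences for the maximizers are drawn in Section 5. Section 6 contains the proof of Theorem 3.1.

## 2. PRELIMINARIES

The support of a pm $P$ is denoted by $\mathsf s(P)$ and its Shannon entropy by $H(P)$. The collision entropy $H_2(P)=-\ln\sum_zP(z)^2$ is at most $H(P)$. For the first fact see [11, Section 2].

**Fact 2.1.** The closure of $\mathcal E_{\mathcal A}$ contains a unique pm $\Pi$ with the same marginals as $P$ on all $I\in\mathcal A$. It maximizes the entropy given these marginals, and

$$D(P\|\mathcal E_{\mathcal A})=D(P\|\Pi)=H(\Pi)-H(P).$$

This quantity is continuous in $P$.

The pm $\Pi$ is called the *projection* of $P$. For $I\in\mathcal A$, the product of the $I$-marginal of $P$ with the uniform pm on the remaining units lies in the closure of the model. This gives the bound of [12].

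**Fact 2.2.** $D^*(\mathcal E_{\mathcal A})\leqslant\varepsilon_{\mathcal A}\ln|Z|$.

The next fact is part of [11, Theorem 5.1].

**Fact 2.3.** A maximizer $P$ equals its projection $\Pi$ conditioned on $\mathsf s(P)$. Consequently $\Pi(\mathsf s(P))=\exp(-D^*(\mathcal E_{\mathcal A}))$.

The cube $\Omega_n=\{-1,1\}^n$ is a group under coordinatewise multiplication. Let $U$ be the uniform pm on it, $\mathsf E$ the mean under $U$, and $\|g\|=\mathsf E|g|$. Densities are taken with respect to $U$. The uniform pm on a nonempty set $A$ has the density $f_A=1_A/U(A)$.

Every function on $\Omega_n$ is a unique linear combination of the orthonormal monomials $\chi_S(x)=\prod_{i\in S}x_i$, and its degree refers to this expansion. The monomial of degree $n$ is the *parity* $\chi$. A point $x$ is *even* if $\chi(x)=1$ and *odd* otherwise. Multiplication by $\chi$ replaces $S$ by its complement, which gives the following.

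**Fact 2.4.** Two pm's on $\Omega_n$ have the same marginals of order $k<n$ if and only if their densities differ by $\chi p$, where $p$ has degree less than $n-k$.

Linear operators between function spaces on cubes are given the operator norm induced by $\|\cdot\|$. This norm is attained at the indicator of a point, whence the last fact.

**Fact 2.5.** The norm of a tensor product of operators is the product of their norms.

A mapping $\pi\colon\Omega_b\to\Omega_a$ is called *faithful* if it takes the uniform pm to the uniform pm and $\chi\circ\pi=\chi$. An example is obtained by splitting the coordinates into nonempty blocks and taking the parity of each block. Cartesian products of faithful mappings are faithful.

## 3. HIDDEN SETS

A nonempty set $A$ of even points of $\Omega_n$ is called *$(m,t)$-hidden* if

$$U(A)\leqslant2^{-t}\qquad\text{and}\qquad\|f_A-\chi-p\|\leqslant2^{-t}$$

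for some function $p$ of degree at most $m$. Such a $p$ is called a *witness*.

Since $\chi f_A=f_A$, the second condition says that $f_A-1$ is close to $\chi p$. By Fact 2.4, a small signed correction then makes the marginals of $f_A$ of order below $n-m$ exactly uniform.

**Theorem 3.1.** There exist absolute constants $c_1,C>0$ with the following property. If $0\leqslant k<n$ and $t$ is an integer with

$$0\leqslant t\leqslant c_1\,(1-k/n)^C\,n\,,$$

then $\Omega_n$ contains an $(n-k-1,t)$-hidden set.

The proof, given in Section 6, does not use Sections 4 and 5. It has three steps.

1. For a fixed ratio $m/n$, hidden sets are obtained as unions of random translates of a Hamming sphere.
2. A hidden set is used to write the parity as a product of four $\pm1$-valued functions, each close to a function of low degree.
3. This factorization is substituted into another hidden set, which nearly squares both $m/n$ and $t/n$. Iteration gives the power law.

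The substitutions rest on a simple observation. If $\pi$ is faithful and $A$ consists of even points, then $A'=\pi^{-1}(A)$ consists of even points and

$$U(A')=U(A),\qquad\|f_{A'}-\chi-p\circ\pi\|=\|f_A-\chi-p\|\,.\tag{2}$$

## 4. THE MAXIMAL DIVERGENCE

In this section $c_1$ and $C$ are the constants of Theorem 3.1.

**Theorem 4.1.** Let $0\leqslant k<n$, let $r\geqslant0$ be an integer with $3r\leqslant c_1(1-k/n)^Cn$, and let $M=2^r$. Then there exist pm's $P_1,\dots,P_M$ on $\Omega_n$ with the same marginals of order $k$, and pairwise disjoint sets $Y_1,\dots,Y_M$, such that $P_i(Y_i)\geqslant1-1/M$ for all $i$.

*Proof.* Let $A$ be $(n-k-1,3r)$-hidden with a witness $p$. Then $U(A)\leqslant M^{-3}$, and $\xi=f_A-1-\chi p$ has norm at most $M^{-3}$.

For independent uniform points $u_1,\dots,u_M$ of $\Omega_n$ and $i\ne j$, the expectation of $U(u_iA\cap u_jA)$ is $U(A)^2$. The points can therefore be fixed so that

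$$\textstyle\sum_{i\neq j}U(u_iA\cap u_jA)\leqslant(M-1)M^{-2}\,U(A).$$

Let $Y_i$ consist of the points of $u_iA$ that lie in no $u_jA$ with $j\neq i$. Put $\xi_i(x)=\xi(u_ix)$ and

$$g_i=f_{u_iA}-\xi_i+\textstyle\sum_j|\xi_j|\;\geqslant\;f_{u_iA}\,.$$

By the definition of $\xi$,

$$g_i(x)=1+\textstyle\sum_j|\xi_j(x)|+\chi(x)\,\chi(u_i)\,p(u_ix).$$

The last term has mean zero, so the functions $g_i$ have a common mean, which is at most $1+M^{-2}$. After normalization they are densities of pm's $P_i$. These have the same marginals of order $k$ by Fact 2.4, and

$$P_i(Y_i)\geqslant\frac{1-(M-1)M^{-2}}{1+M^{-2}}\geqslant1-\frac1M\,.\qquad\square$$

**Theorem 4.2.** There is an absolute constant $c>0$ such that every hierarchical model satisfies

$$c\,\varepsilon_{\mathcal A}^{\,C}\,\ln|Z|\leqslant D^*(\mathcal E_{\mathcal A})\leqslant\varepsilon_{\mathcal A}\ln|Z|\,.$$

*Proof.* By Fact 2.2, only the lower bound for $\varepsilon=\varepsilon_{\mathcal A}>0$ needs a proof. Let $n_v=\lfloor\log_2|Z_v|\rfloor$, which is at least $\frac12\log_2|Z_v|$, and identify $\Omega_{n_v}$ with a subset of $Z_v$. This embeds $\Omega_n$ in $Z$, where $n=\sum_vn_v$. For $k=\max_{I\in\mathcal A}\sum_{v\in I}n_v$,

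$$n\geqslant\tfrac12\log_2|Z|,\qquad n-k\geqslant\tfrac\varepsilon2\log_2|Z|\geqslant\tfrac\varepsilon2\,n\,.$$

Pm's on $\Omega_n$ with the same marginals of order $k$ have the same projection to $\mathcal E_{\mathcal A}$.

Apply Theorem 4.1 with the largest permitted $r$, and let $\Pi$ be the common projection of the pm's $P_i$. Some $Y_i$ has $\Pi(Y_i)\leqslant2^{-r}$. By the log-sum inequality,

$$D(P_i\|\Pi)\geqslant P_i(Y_i)\ln\frac1{\Pi(Y_i)}-\ln2\geqslant(r-2)\ln2\,.$$

The uniform pm's on the even and on the odd points of $\Omega_n$ also share their projection. It gives probability at most $1/2$ to one of the two supports, so $D^*(\mathcal E_{\mathcal A})\geqslant\ln2$. Since $\max\{1,r-2\}\geqslant(r+1)/4$,

$$D^*(\mathcal E_{\mathcal A})\geqslant\frac{\ln2}{12}\,c_1\Big(\frac\varepsilon2\Big)^{C}n\geqslant\frac{c_1}{24\cdot2^C}\;\varepsilon^C\ln|Z|\,.\qquad\square$$

The lower bound uses nothing about $\Pi$ except that it is determined by the marginals. It thus remains valid for models with any positive reference measure, and for any rule that reconstructs a pm from its marginals on $\mathcal A$.

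**Corollary 4.3.** Along any sequence of hierarchical models, $D^*(\mathcal E_{\mathcal A})/\ln|Z|\to0$ if and only if $\varepsilon_{\mathcal A}\to0$. In particular, $D^*(\mathcal E_{n,k})=o(n)$ if and only if $k=n-o(n)$.

Some loss in the exponent is unavoidable.

**Proposition 4.4.** If $1\leqslant n-k\leqslant\sqrt{n/2}$ then $D^*(\mathcal E_{n,k})=O(\ln^2n)$. Hence (1) cannot hold with $C<2$.

*Proof.* Let $L$ multiply each monomial by its degree. If $p$ has degree at most $m$, then $\|Lp\|\leqslant m^2\|p\|$. This is known [7], and the argument is short. For $|\rho|\leqslant1$, multiplying each $\chi_S$ by $\rho^{|S|}$ turns $p$ into an average $p_\rho$ of its translates. The polynomial $\rho\mapsto\mathsf E[\operatorname{sign}(Lp)\,p_\rho]$ is therefore bounded by $\|p\|$ on $[-1,1]$. Markov's inequality bounds its derivative at $1$, which equals $\|Lp\|$.

Let $W$ be the Markov operator that resamples a uniformly chosen coordinate. It does not decrease the entropy and increases it by at most $\ln(2n)$. Also, $W(\chi p)=\chi\,Lp/n$.

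The densities of a pm $P$ and of its projection $\Pi$ differ by $\chi p$, where $\|p\|\leqslant2$ and $p$ has degree at most $\sqrt{n/2}$. Each application of $W$ keeps this form of the difference and at least halves its norm. After $j=\lceil\log_2n\rceil$ steps the two pm's can be coupled to disagree with probability at most $1/n$. By Fano's inequality their entropies then differ by at most $2\ln2$. Hence $H(\Pi)-H(P)\leqslant j\ln(2n)+2\ln2$.

For $n-k=\lfloor\sqrt{n/2}\rfloor$, the lower bound of Theorem 4.2 has the order $n^{1-C/2}$. This gives the second assertion. $\square$

## 5. THE MAXIMIZERS

In this section $n/2\leqslant k<n$, except in the remarks, and

$$\kappa=\frac{2k+2}{2k+2-n}\leqslant\frac n2+1\,.$$

The next proposition shows why the usual constructions cannot give Theorem 4.2. Its proof is the Fourier form of Plotkin's bound, as used in [9, 5].

**Proposition 5.1.** If $\Pi$ is the projection of a pm $P$ to $\mathcal E_{n,k}$, then

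$$D(P\|\mathcal E_{n,k})\leqslant H(\Pi)-H_2(\Pi)+\ln\kappa\,.$$

At most $\kappa$ pm's with pairwise disjoint supports can have the same marginals of order $k$.

*Proof.* Let $f=\sum_Sa_S\chi_S$ be the density of $P$ and $f_0$ its part of degree at most $k$. Let $x^{(i)}$ be $x$ with the $i$-th sign changed. Then

$$0\leqslant\sum_i\mathsf E\big[f(x)f(x^{(i)})\big]=\sum_S(n-2|S|)\,a_S^2\leqslant n\,\mathsf Ef_0^2-(2k+2-n)\big(\mathsf Ef^2-\mathsf Ef_0^2\big),$$

so $\mathsf Ef^2\leqslant\kappa\,\mathsf Ef_0^2$. The density of $\Pi$ has the same part $f_0$. Hence $H(P)\geqslant H_2(P)\geqslant H_2(\Pi)-\ln\kappa$, and Fact 2.1 gives the first assertion.

If densities $f_1,\dots,f_M$ have disjoint supports and share $f_0$, then

$$M^2\,\mathsf Ef_0^2\leqslant\mathsf E\big(\textstyle\sum_if_i\big)^2=\sum_i\mathsf Ef_i^2\leqslant M\kappa\,\mathsf Ef_0^2\,.\qquad\square$$

**Corollary 5.2.** Let $\delta<1$, $n/2\leqslant k\leqslant\delta n$ and $c_\delta=c(1-\delta)^C\ln2$. Every global maximizer $P$ of $D(\cdot\|\mathcal E_{n,k})$ and its projection $\Pi$ satisfy

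$$\Pi(\mathsf s(P))\leqslant e^{-c_\delta n},\qquad H(\Pi)-H_2(\Pi)\geqslant c_\delta n-\ln\kappa\,.$$

If $n$ is large in terms of $\delta$, then $P$ does not have uniform marginals of order $k$, and $P$ is not uniform on a coset of a linear code.

*Proof.* The inequalities follow from Theorem 4.2, Fact 2.3 and Proposition 5.1. In each of the two excluded cases $\Pi$ would be uniform on its support, so that $H(\Pi)=H_2(\Pi)$. In the first case $\Pi=U$. In the second, $\Pi$ is uniform on the coset cut out by those $\chi_S$ with $|S|\leqslant k$ that are constant on $\mathsf s(P)$. $\square$

**Remark 5.3.** Equality in Fact 2.2 was characterized for independence models in [4]. For the models given by the bases of a matroid, it was related in [12] to representations by partitions and to ideal secret sharing. Further connections with codes are in [16]. Algorithms that find the maximum for small models are in [14, 1].

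**Remark 5.4.** Every exponential family satisfies $D^*(\mathcal E)\geqslant\ln\frac{|Z|}{1+\dim\mathcal E}$, see [15, Theorem 28]. For $\mathcal E_{n,k}$ this is the logarithm of the Gilbert–Varshamov bound. It is at most $\ln2$ once $k\geqslant n/2$. When $k/n$ is well below $1/2$, it is numerically much better than what the present proof gives. The asymptotic value of $D^*(\mathcal E_{n,k})/n$ and the least possible $C$ are not determined here.

**Remark 5.5.** Theorem 4.1 shares a secret of $r$ bits among $n$ binary shares. Any $k$ shares reveal nothing, and all the shares together recover the secret with error at most $2^{-r}$. For $k\geqslant n/2$ and $2^r>\kappa$, Proposition 5.1 shows that the error cannot be zero.

When a small leakage is tolerated, rates near $1-k/n$ are known [13, 10]. Such schemes do not serve in the proof of Theorem 4.2, which needs exactly equal marginals. The duality between equality of marginals and polynomial approximation was developed in [6].

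## 6. PROOF OF THEOREM 3.1

The first lemma is an explicit instance of polynomial approximation with the weight $e^{-|y|}$. The logarithmic rate of such approximation is classical [8].

**Lemma 6.1.** For positive integers $d$ and $L$ there exists a real polynomial $\psi$ of degree less than $2^Ld$ such that $\psi(0)=1$ and

$$|\psi(y)|\leqslant2^{-d}\,e^{8\pi|y|/L}\qquad\text{for all integers }y\neq0\,.$$

*Proof.* For $0\leqslant l<L$ let $d_l=2^ld$ and $T_l(s)=\sum_{j<d_l}(\mathrm is)^j/j!$. For real $s$, Taylor's formula gives $|T_l(s)-e^{\mathrm is}|\leqslant|s|^{d_l}/d_l!$. Expanding the product,

$$\Big|\prod_lT_l(s)-e^{\mathrm iLs}\Big|\leqslant\sum_{I\neq\emptyset}\frac{|s|^{d_I}}{\prod_{l\in I}d_l!}\,,\qquad d_I=\sum_{l\in I}d_l\,.$$

The numbers $d_I$ are distinct and at least $d$. The multinomial coefficient $d_I!/\prod_{l\in I}d_l!$ is the product over $l\in I$ of $\binom{D_l}{d_l}$, where $D_l$ is the sum of the $d_j$ with $j\in I$ and $j\leqslant l$. As $D_l<2d_l$, this coefficient is at most $4^{d_I}$. The right-hand side above is thus at most

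$$\sum_{j\geqslant d}\frac{(4|s|)^j}{j!}\leqslant2^{-d}e^{8|s|}.$$

Put

$$\psi(y)=\frac1{2\pi}\int_{-\pi}^{\pi}\prod_lT_l(\theta y/L)\,d\theta\,.$$

The odd powers integrate to zero, so $\psi$ is real, and $\psi(0)=1$. The bound follows because $e^{\mathrm i\theta y}$ integrates to zero when $y$ is a nonzero integer. $\square$

In the next proof, the indicator of a sphere is approximated with an error that is small in the mean inside the sphere and small in the mean square outside. Averaging over random translates removes the outer error, as in Wyner's soft covering [18].

**Lemma 6.2.** For every $0<\mu<1$ there is $\gamma>0$ such that $\Omega_n$ contains a $(\mu n,\gamma n)$-hidden set for all sufficiently large $n$.

*Proof.* Let $\lambda=\mu/2$ and $L=\lceil40\pi/\lambda\rceil$. Let $w$ be an even integer nearest to $n/(1+e^\lambda)$. Write $|x|$ for the number of negative coordinates of $x$, and put $S_y=\{x\colon|x|=w+y\}$ and $\sigma=U(S_0)$. The binomial coefficients are log-concave, so

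$$U(S_y)\leqslant\sigma\,e^{\lambda_ny}\quad\text{for all integers }y,\qquad\text{where }\ \lambda_n=\ln\tfrac{n-w}{w+1}\to\lambda\,.\tag{3}$$

Since $w/n$ tends to a limit below $1/2$, the number $\sigma$ is exponentially small in $n$. Fix $\gamma>0$ so small that $d=\lceil3\gamma n\rceil$ satisfies $2^Ld\leqslant\lambda n$ and $\sigma\leqslant2^{-d}$ for large $n$.

Take $\psi$ from Lemma 6.1. Let $a=\lfloor3\lambda n/4\rfloor$ and $\varphi(y)=(1-y/n)^a\,\psi(y)$. Then $\varphi$ has degree at most $\mu n$ and $\varphi(0)=1$. For nonzero integers $y\leqslant n$,

$$|\varphi(y)|\leqslant2^{-d}\exp\big(-ay/n+\lambda|y|/5\big).$$

For large $n$, both $a/n+\lambda/5\leqslant\lambda_n$ and $a/n-\lambda/5\geqslant\lambda_n/2$ hold. Hence

$$|\varphi(y)|\leqslant2^{-d}e^{-\lambda_ny}\ \ (y<0),\qquad|\varphi(y)|\leqslant2^{-d}e^{-\lambda_ny/2}\ \ (0<y\leqslant n).$$

The function $q(x)=\varphi(|x|-w)$ has degree at most $\mu n$. Write it as $q=1_{S_0}+q_-+q_+$, where $q_-$ is supported by $\{|x|<w\}$ and $q_+$ by $\{|x|>w\}$. By (3),

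$$\|q_-\|\leqslant n\,2^{-d}\sigma\,,\qquad\mathsf Eq_+^2\leqslant n\,4^{-d}\sigma\,.\tag{4}$$

Let $M=\lceil2^{-d}/\sigma\rceil$, so that $2^{-d}\leqslant M\sigma\leqslant2^{1-d}$. Choose $u_1,\dots,u_M$ independently and uniformly among the even points. For a function $g$ write $\bar g(x)=\frac1{M\sigma}\sum_ig(u_ix)$, and put

$$A=\textstyle\bigcup_iu_iS_0\,,\qquad p=\bar q-\mathsf Eq_+/\sigma\,.$$

The set $A$ consists of even points, $U(A)\leqslant2^{1-d}$, and $p$ has degree at most $\mu n$.

For a fixed $x$, the point $u_ix$ is uniform among the points with the parity of $x$. So the expectation of $\bar q_+(x)$ is

$$h(x)=\big(\mathsf Eq_++\chi(x)\,\mathsf E[\chi q_+]\big)/\sigma\,.$$

As $q$ has degree less than $n$, it is orthogonal to $\chi$. Thus $\mathsf E[\chi q_+]=-\sigma-\mathsf E[\chi q_-]$, and

$$p-(f_A-\chi)=\big(\overline{1_{S_0}}-f_A\big)+\bar q_-+(\bar q_+-h)-\chi\,\mathsf E[\chi q_-]/\sigma\,.$$

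By (4), the second and the fourth term each have norm at most $n2^{-d}$. By independence and the Cauchy–Schwarz inequality, the expected norm of the third is at most

$$\big(\mathsf Eq_+^2/(M\sigma^2)\big)^{1/2}\leqslant(n2^{-d})^{1/2}.$$

Both functions in the first term have mean one and dominate $1_A/(M\sigma)$. The norm of their difference is therefore at most $2\big(1-U(A)/(M\sigma)\big)$. For $i\neq j$ the expectation of $U(u_iS_0\cap u_jS_0)$ is $2\sigma^2$. By Bonferroni's inequality, the expected norm of the first term is at most $2M\sigma\leqslant2^{2-d}$.

For large $n$ the four bounds add up to at most $2^{-d/3}\leqslant2^{-\gamma n}$. Some choice of the translates then gives the required set. $\square$

**Lemma 6.3.** There is an absolute constant $K$ with the following property. Let $\Omega_b$, $b\geqslant4$, contain an $(m,t)$-hidden set, where $t$ is a positive integer and $tm<b$. Then there exists a faithful $\pi\colon\Omega_b\to\Omega_4$ such that, for each of the 14 nonempty proper subsets $I$ of $\{1,2,3,4\}$,

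$$\|\chi_I\circ\pi-q_I\|\leqslant Ke^{-t/10}$$

for some $q_I$ of degree at most $tm$.

*Proof.* Write $\eta=e^{-t/10}$. All implied constants are absolute. Let $A$ be the hidden set, $p$ a witness and $\beta=2U(A)\leqslant2^{1-t}$. Let $a$ be the function equal to $1_A$ on the even points and to $\beta$ on the odd points, so that $a=\frac\beta2(f_A-\chi+1)$. Then $\tilde a=\frac\beta2(p+1)$ has degree at most $m$, and $\|a-\tilde a\|\leqslant\frac\beta2\,2^{-t}$.

Let $M=\lceil t/(10\beta)\rceil$ and choose $u_1,\dots,u_M$ independently and uniformly among the even points. For each fixed $x$, the nonnegative variable $a(u_ix)$ has expectation $\beta$. The variable $|a-\tilde a|(u_ix)$ has expectation at most $\beta2^{-t}$.

Number the eight even points of $\Omega_4$ by the residues modulo 8. For $z\in\{0,1\}^M$ let $\omega(z)$ be the point numbered by the least $i$ with $z_i=1$, and define $\omega(0)$ to be any even point. Suppose that the coordinates of $z$ are independent with mean $\beta$. The probability that $i$ is the least such index decreases in $i$ and is at most $\beta$. The probability of $z=0$ is at most $\eta$. So the probabilities of the eight values of $\omega$ differ by at most $\beta+\eta=O(\eta)$.

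Fix $I$ and expand

$$G(z)=\chi_I(\omega(z))=\sum_{W\subseteq\{1,\dots,M\}}G_W\prod_{i\in W}z_i\,.$$

Möbius inversion gives $|G_W|\leqslant2^{|W|}$. The right-hand side extends $G$ to $\mathbb R^M$. The value $G(\beta,\dots,\beta)$ is the mean of $G$ under the distribution just considered. It is $O(\eta)$, because $\chi_I$ sums to zero over the even points of $\Omega_4$.

For even $x$ define $\pi(x)=\omega\big(1_A(u_1x),\dots,1_A(u_Mx)\big)$. The function

$$g(x)=G\big(a(u_1x),\dots,a(u_Mx)\big)$$

equals $\chi_I\circ\pi$ on the even points and $G(\beta,\dots,\beta)$ on the odd ones. Compare it with

$$\tilde g(x)=\sum_{|W|\leqslant t}G_W\prod_{i\in W}\tilde a(u_ix),$$

which has degree at most $tm$. Consider the contribution of a set $W$ of size $j$ to the expectation of $|g(x)-\tilde g(x)|$. By independence, it is at most $(2\beta)^j$ if $j>t$, and at most $(2\beta)^j\big((1+2^{-t})^j-1\big)$ if $j\leqslant t$. In both cases it is at most $2^{-t}(4\beta)^j$. Hence the expectation of $\|g-\tilde g\|$ is at most

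$$2^{-t}(1+4\beta)^M\leqslant2^{-t}e^{4+4t/10}=O(\eta).$$

Fix the translates so that this norm is $O(\eta)$ for all 14 sets $I$.

For odd $x$, let $\pi(x)$ be $\pi(x^{(1)})$ with the first sign changed, where $x^{(1)}$ is $x$ with the first sign changed. Then $\chi\circ\pi=\chi$. Moreover, $\chi_I\circ\pi$ is within $O(\eta)$ of

$$q_I(x)=\tilde g(x)\pm\tilde g(x^{(1)}),$$

where the minus sign is taken when $1\in I$.

It remains to make the image of $U$ exactly uniform. Note that $\chi_I\circ\pi=\chi\cdot(\chi_{I'}\circ\pi)$ for the complement $I'$ of $I$, and that $q_{I'}$ is orthogonal to $\chi$ because $tm<b$. Hence $\mathsf E[\chi_I\circ\pi]=O(\eta)$. By Fourier inversion, each fibre of $\pi$ has measure $\frac1{16}+O(\eta)$. The size of each parity class of $\Omega_b$ is divisible by 8. So the fibres can be equalized by changing $\pi$ on a set of measure $O(\eta)$, without changing parities. This moves each $\chi_I\circ\pi$ by $O(\eta)$ in norm. $\square$

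Under the mapping $\pi$, the product of all four variables keeps the full degree $b$. The variables of a witness must therefore be grouped so that no monomial contains many complete quadruples.

**Lemma 6.4.** Let $n=Nb$ be divisible by 4, and let $n$ coordinates be divided into $N$ blocks of size $b$. If $0<\tau\leqslant1$ and $\theta\geqslant\max\{2\tau^4,1/b\}$, then the coordinates can be partitioned into quadruples so that every union of at most $\tau N$ blocks contains at most $\theta n$ of the quadruples.

*Proof.* Choose the partition uniformly at random and let $j=\lfloor\theta n\rfloor+1$. A fixed set of at most $\tau n$ coordinates contains $j$ or more quadruples with probability at most

$$\binom{n/4}{j}\tau^{4j}\leqslant\Big(\frac{en\tau^4}{4j}\Big)^j\leqslant2^{-j}.$$

There are at most $2^N$ unions of blocks, and $j>N$. $\square$

Call a pair $(\mu,B)$ *admissible* if $B$ is an integer divisible by 4, $B\geqslant\mu^{-4}$, and the following holds for every positive integer $t$. For $n=Bt$, the cube $\Omega_n$ contains a $(\mu n,t)$-hidden set, and the coordinates can be partitioned into quadruples so that each monomial of some witness contains at most $\mu^2n$ of them.

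**Corollary 6.5.** For every $0<\mu\leqslant1/2$ there is $B$ such that $(\mu,B)$ is admissible.

*Proof.* By Lemma 6.2, there is an integer $B'$ such that for all $t\geqslant1$ and $N=B't$ the cube $\Omega_N$ contains a $(\mu N,t)$-hidden set. Let $b\geqslant\mu^{-4}$ be divisible by 4, and replace each variable by the product of a block of $b$ new variables. By (2), this gives a $(\mu Nb,t)$-hidden set. Each monomial of its witness lies in at most $\mu N$ blocks. Lemma 6.4 with $\tau=\mu$ and $\theta=\mu^2$ shows that $(\mu,B'b)$ is admissible. $\square$

In the following substitution, the errors of the individual blocks would add up to too much. They are cancelled by a truncated expansion, a device akin to Sherstov's for robust polynomials [17].

**Lemma 6.6.** There is $0<\mu_0\leqslant1/4$ with the following property. If $(\mu,B)$ is admissible, $\mu\leqslant\mu_0$ and $\ell=\lceil30\ln(1/\mu)\rceil$, then $5\ell\leqslant\mu^{-1/2}$ and the pair $(5\ell\mu^2,\ \ell B^2)$ is admissible.

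*Proof.* Choose $\mu_0\leqslant1/4$ so that $5\ell\leqslant\mu^{-1/2}$ and $42K\mu\leqslant1$ for all $\mu\leqslant\mu_0$. Note that $\ell\geqslant8$ and $\ell\mu<1$.

Let $b=B\ell$. By admissibility, $\Omega_b$ contains a $(\mu b,\ell)$-hidden set. Lemma 6.3 provides a faithful $\pi\colon\Omega_b\to\Omega_4$ and functions $q_I$ of degree at most $\ell\mu b$, with errors at most $K\mu^3$. Define two linear operators from functions on $\Omega_4$ to functions on $\Omega_b$ by

$$Jg=g\circ\pi\,,\qquad J_01=1,\quad J_0\chi=\chi,\quad J_0\chi_I=q_I\,.$$

Then $\|J\|=1$. Each coefficient of a function $g$ is at most $\|g\|$ in absolute value, so

$$\zeta=\|J-J_0\|\leqslant14K\mu^3\leqslant\mu^2/3\,.$$

Given $t\geqslant1$, put

$$N=Bt,\qquad n=Nb=\ell B^2t,\qquad h=4\mu^2N\geqslant64t\,.$$

Use admissibility again, with $4t$ in place of $t$. It yields a $(4\mu N,4t)$-hidden set $A\subseteq\Omega_{4N}$, a witness $p$, and $N$ quadruples of which each monomial of $p$ contains at most $h$. Clearly $\|p\|\leqslant3$.

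Divide $n$ coordinates into $N$ blocks of size $b$, one for each quadruple. Applying $\pi$ to every block defines a faithful mapping $\Omega_n\to\Omega_{4N}$. By (2), the preimage $A'$ of $A$ satisfies

$$U(A')\leqslant2^{-4t},\qquad\|f_{A'}-\chi-J^{\otimes N}p\|\leqslant2^{-4t}.$$

For a set $W$ of blocks, let $J_W$ be the tensor product that has the factor $J-J_0$ at the blocks in $W$ and the factor $J_0$ elsewhere. Then $J^{\otimes N}=\sum_WJ_W$. Put

$$p'=\sum_{|W|\leqslant h}J_W\,p\,.$$

By Fact 2.5,

$$\|J^{\otimes N}p-p'\|\leqslant3\sum_{j>h}\binom Nj\zeta^j(1+\zeta)^{N-j}\leqslant3\cdot2^{-h}(1+3\zeta)^N\leqslant3\cdot2^{-h}e^{h/4}\leqslant2^{-4t}.$$

Hence $\|f_{A'}-\chi-p'\|\leqslant2^{-t}$.

Now consider $J_W\chi_S$, where $\chi_S$ is a monomial of $p$ and $|W|\leqslant h$. Since $J_01=1$ and $(J-J_0)1=0$, this function depends only on the blocks whose quadruples meet $S$. There are at most $4\mu N$ of these. At most $2h$ of them belong to $W$ or have their quadruple contained in $S$, and each such block contributes at most $b$ to the degree. Each of the others contributes at most $\ell\mu b$. The degree of $p'$ is therefore at most

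$$2hb+4\mu N\cdot\ell\mu b=(8+4\ell)\,\mu^2n\leqslant5\ell\mu^2n\,.$$

Each monomial of $p'$ lies in at most $4\mu N$ blocks. Lemma 6.4 applies with $\tau=4\mu$ and $\theta=(5\ell\mu^2)^2$, because $25\ell^2\geqslant512$ and $1/b\leqslant\mu^4$. It supplies the required quadruples. Finally, $\ell B^2$ is divisible by 4, and $\ell B^2\geqslant\mu^{-8}\geqslant(5\ell\mu^2)^{-4}$. $\square$

*Proof of Theorem 3.1.* Take $\mu_0$ from Lemma 6.6 and an admissible pair $(\mu_0,B_0)$ from Corollary 6.5. Iterating Lemma 6.6 gives admissible pairs

$$(\mu_{j+1},B_{j+1})=(5\ell_j\mu_j^2,\ \ell_jB_j^2),\qquad\mu_j^2\leqslant\mu_{j+1}\leqslant\mu_j^{3/2}.$$

Let $x_j=\ln(1/\mu_j)$, $y_j=\ln B_j\geqslant x_j$ and $\eta_j=\ln(5\ell_j)/(2x_j)\leqslant1/4$. Then

$$x_{j+1}=2x_j(1-\eta_j),\qquad y_{j+1}\leqslant2y_j(1+\eta_j).$$

The numbers $x_j$ grow at least geometrically and $\eta_j=O(x_j^{-1}\ln x_j)$, so $\sum_j\eta_j$ converges. Consequently $y_j/x_j$ is bounded by an absolute constant $C_1$. In other words, $B_j\leqslant\mu_j^{-C_1}$ for all $j$. Put $c_1=\mu_0^{C_1}$ and $C=2C_1$.

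Let $n,k,t$ be as in the theorem. If $t=0$, the set of all even points will do, with the witness $p=1$. Otherwise let $\varepsilon=1-k/n$ and take the first $j$ with $\mu_j<\varepsilon/2$. Either $j=0$ or $\mu_j\geqslant\mu_{j-1}^2\geqslant\varepsilon^2/4$. In both cases $\mu_j\geqslant\mu_0\varepsilon^2$, so $1/B_j\geqslant c_1\varepsilon^C$. It follows that $t'=\lfloor n/B_j\rfloor\geqslant t$.

For $n'=B_jt'$, the cube $\Omega_{n'}$ contains a $(\mu_jn',t')$-hidden set, and $n'\leqslant n<2n'$. Replace each of $n-n'$ variables by a product of two new ones. By (2), this gives a $(2\mu_jn',t')$-hidden set in $\Omega_n$. Since $2\mu_jn'<n-k$ and $t'\geqslant t$, this set is $(n-k-1,t)$-hidden. $\square$
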